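# Coverage Guarantees for Unknown Losses: How Many It Takes to Act Like a Bayesian

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst issues coverage guarantees without knowing the loss function of the person who will use them. That person minimizes worst-case expected loss over the distributions consistent with the guarantees. This paper determines how many guarantees are needed before every such decision maker does nearly as well as a Bayesian who knows the true distribution. With $k$ states and $n$ actions, the answer at any fixed accuracy is $(2k/r)^{\Theta(r)}$, where $r=\min\{k,\lceil\log_2 n\rceil\}$. When $n=k$ this is $k^{\Theta(\log k)}$, so no list of polynomial length suffices. Shorter lists can fail completely: almost every decision maker in a known population suffers a loss near one, although her Bayes loss is near zero and one guarantee tailored to her would secure it. The lower bound holds for arbitrary moment restrictions and survives the addition of many sets with exact conditional coverage. Under a cryptographic assumption, no polynomial-time audit of the data can replace the long list.

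**Keywords:** ambiguity sets, conformal prediction, confidence sets, calibration, robust decision making

**JEL Codes:** D81; D83; C44.

## 1 Introduction

A statistical report usually has many readers, and its author does not know what they will do with it. Suppose each reader observes a feature vector $f$ and chooses one of $n$ actions, whose loss depends on an unknown state $i$ taking one of $k$ values. The report lists sets of states, indexed by $f$, and guarantees the probability with which each set covers the state. Erol and Vohra [2026] argue that the reader should minimize worst-case expected loss over all joint distributions that satisfy these guarantees and have the observed marginals.

They support this rule by showing that it becomes Bayesian when accumulating guarantees shrink the ambiguity set to a point. They also object to justifications in which the sets are tailored to one reader's loss. Together these positions call for a single report that makes every reader nearly Bayesian. Their sufficient condition uses separate constraints for each state and feature, and they leave open how the guarantees should be designed and how fast convergence can be.

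We first ask how long such a report must be. Put

$$r=\min\{k,\lceil\log_2 n\rceil\},\qquad B=(2k/r)^r. \tag{1}$$

At any fixed accuracy, $B^{\Theta(1)}$ guarantees are sufficient for every distribution and necessary for some (Theorem 3.1). The number of features plays no role. With a bounded number of actions the length is polynomial in $k$, of degree proportional to $\log n$. In cost-sensitive classification, where $n=k$, it is $k^{\Theta(\log k)}$. With unrestricted actions it is $2^{\Theta(k)}$. An analyst who knows the loss needs only a constant number of guarantees.

The lower bound is the main contribution. It allows the analyst to know the true distribution and the population of readers, and it concerns the loss that readers actually incur under the truth. Whatever short list she chooses, 99% of readers lose at least 0.99, while their Bayes loss is at most 0.01 (Theorem 6.1).

We then ask whether a different kind of guarantee would do better. Conditional coverage is the natural candidate, since $k$ families of sets with conditional coverage identify the distribution. Yet at any tolerance below $1/2$, a small constant times $k$ such families leave the answer at $B^{\Theta(1)}$. Moment restrictions and finite-dimensional calibration tests obey the same lower bound. Finally, if learning parity with noise is sufficiently hard, no property that can be checked from data in polynomial time protects all readers (Theorem 7.1).

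Section 2 reviews earlier work, and Section 3 gives the model and the main theorem. Section 4 proves the upper bound. Sections 5 and 6 prove the lower bound, and Section 7 treats audits.

## 2 Related Literature

### Decisions from coverage guarantees

Andrews and Chen [2025] and Kiyani et al. [2025a] give decision-theoretic justifications for acting on confidence and conformal sets. Wang and Dobriban [2026] derive minimax expected-loss policies from a prediction set, and Zhu et al. [2026] study coverage conditional on the action taken. We use the ambiguity set and decision rule of Erol and Vohra [2026]. Our question differs from theirs in asking how many sets are needed when one report must serve all losses.

### Calibration and moment restrictions

The closest work is Kiyani et al. [2025b], who study minimax decisions when a forecast passes a finite-dimensional class of calibration tests. They show that best responding to the forecast is minimax optimal once the class contains the decision-calibration tests of the given loss [Zhao et al., 2021]. Several losses are served by pooling their tests. Preciado [2026] expresses as a rank the number of additional tests needed for a given family of controllers.

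Gopalan et al. [2024] show that particular notions, including decision calibration, are hard to audit. This leaves room for some other compact family of restrictions, such as low-degree tests [Gopalan et al., 2022] or moment sets [Delage and Ye, 2010], to serve all minimax decision makers. Our lower bound applies to every such family. We know of no earlier bound of this kind that is superpolynomial in both $k$ and $n$.

### Sources of the methods

The upper bound uses the sampling argument of Althöfer [1994] and Lipton and Young [1994], which Cheng et al. [2015] apply to posteriors in signaling problems.

The hard distribution comes from the Merlin–Arthur protocol for inner products of Aaronson and Wigderson [2009]. Abboud et al. [2017] used that protocol to prove hardness of approximation, and Rubinstein [2018] sharpened it with algebraic geometry codes, as we do. The fact that few statistics cannot detect an unknown parity is the basis of statistical query lower bounds [Blum et al., 1994, Kearns, 1998].

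We turn the protocol into a decision problem, with the prover's message as the action and a player's message as the state. We also need the adverse distribution to match the reported statistics exactly, both on average and at each feature. Section 5 supplies that step.

## 3 Model of the Report

Let $S$ be a set of $k$ states and $F$ a finite set of features. The true distribution $x^*$ on $S\times F$ has state marginal $\pi$, feature marginal $p>0$, and posteriors $\mu_f=x^*(\cdot,f)/p_f$. We write $[T]=\{1,\dots,T\}$.

A *conformal guarantee* is a family of sets $K_f\subseteq S$ with the claim

$$\sum_{f\in F}\sum_{i\in K_f}x(i,f)\ge 1-\alpha. \tag{2}$$

A *confidence guarantee* is a family of sets $C_f\subseteq S$ with the claims

$$\sum_{i\in C_f}x(i,f)\ge(1-\alpha_f)p_f\qquad\forall f\in F. \tag{3}$$

The levels may be any numbers in $[0,1]$ and may differ across guarantees. Thus a list of conformal guarantees is what Erol and Vohra call a statistical information set.

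An *$(m,j)$-report* consists of at most $m$ conformal and at most $j$ confidence guarantees, all true at $x^*$. Its ambiguity set $\mathcal X$ consists of the distributions with marginals $\pi$ and $p$ that satisfy every guarantee.

A decision maker has a loss $L:S\times A\to[0,1]$ with $|A|\le n$. A rule $q$ plays action $a$ at feature $f$ with probability $q_{fa}$. Put

$$\phi(x,q)=\sum_{i,f,a}x(i,f)\,q_{fa}\,L(i,a),\qquad \psi(x)=\min_q\phi(x,q),\qquad V=\min_q\max_{x\in\mathcal X}\phi(x,q).$$

A *minimax rule* $\hat q$ attains $V$. Since $x^*\in\mathcal X$,

$$\psi(x^*)\le\phi(x^*,\hat q)\le V. \tag{4}$$

The report is *$\epsilon$-sufficient* for $L$ if $\phi(x^*,\hat q)\le\psi(x^*)+\epsilon$ for every minimax rule. Let $M(k,n,j,\epsilon)$ be the least $m$ such that, for every finite $F$ and every $x^*$, some $(m,j)$-report is $\epsilon$-sufficient for all losses with at most $n$ actions.

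**THEOREM 3.1** *For every $\epsilon\in(0,1)$ there are positive constants $c,C,n_0$ such that, for all $k,n\ge n_0$ and $0\le j\le\sqrt k$,*

$$B^{c}\le M(k,n,j,\epsilon)\le B^{C}.$$

*If $\epsilon<1/2$, the same bounds hold for all $0\le j\le ck$.*

The upper bound is Theorem 4.1, and the lower bound follows from Theorem 6.1. The former bounds $V$, while the latter applies to every minimax rule. By (4), the theorem is unchanged if we break ties favorably or define sufficiency by $V\le\psi(x^*)+\epsilon$.

**REMARK 1 (TWO BENCHMARKS)** With $j=k$, the singleton families at their true levels identify $x^*$, so $M=0$. The range $j\le ck$ is therefore best possible up to the constant.

If the loss is known, $d=\lceil\log_2(1/\epsilon)\rceil$ conformal guarantees suffice. Let $a_f$ be a Bayes rule. By binary expansion, $1-L(i,a_f)$ is approximated from below within $2^{-d}$ by $\sum_{l\le d}2^{-l}\mathbf 1[i\in K^l_f]$ for suitable sets $K^l_f$. Reporting their true coverages gives $V\le\psi(x^*)+\epsilon$.

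## 4 An Upper Bound for Conformal Sets

**THEOREM 4.1** *Let $n\ge2$ and $J=\lceil 1/(2\epsilon^2)\rceil$. Every $x^*$ has a report of at most $B^{3J+2}$ conformal guarantees under which $V\le\psi(x^*)+\epsilon$ for all losses with at most $n$ actions.*

**Proof.** At feature $f$, draw $d=Jr$ independent states from $\mu_f$, and let $\theta$ be their empirical distribution. Write $\gamma_0(\theta\mid f)$ for its law and $\Theta$ for its range. Splitting the draws into $J$ groups gives

$$|\Theta|\le\binom{k+r-1}{r}^{J}\le(2ek/r)^{rJ}\le B^{3J}.$$

Extend a loss $L$ linearly to distributions over states, and let $a(\theta)$ minimize $L(\theta,\cdot)$. Set $\Delta=\max_a\,[L(\mu_f,a)-L(\theta,a)]$. For every $a$ we have $L(\mu_f,a(\theta))\le L(\theta,a)+\Delta$, and so

$$E\,L(\mu_f,a(\theta))\le\min_aL(\mu_f,a)+E\Delta.$$

Hoeffding's maximal inequality gives $E\Delta\le\sqrt{\ln n/(2d)}$. Also $E\Delta\le\frac12E\|\theta-\mu_f\|_1\le\frac12\sqrt{k/d}$. Hence $E\Delta\le\sqrt{r/(2d)}\le\epsilon$. With $y(i,\theta)=\sum_f\gamma_0(\theta\mid f)x^*(i,f)$, we obtain

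$$\sum_{i,\theta}y(i,\theta)L(i,a(\theta))\le\psi(x^*)+\epsilon. \tag{5}$$

Now consider the polytope of $\gamma\ge0$ satisfying

$$\sum_\theta\gamma(\theta\mid f)=1\quad\forall f,\qquad \sum_f\gamma(\theta\mid f)x^*(i,f)=y(i,\theta)\quad\forall i,\theta.$$

It contains $\gamma_0$ and does not depend on $L$. An extreme point $\gamma$ has at most $|F|+k|\Theta|$ positive coordinates, so it randomizes at no more than $k|\Theta|$ features. Give each of those features its own cell, and group the others by their value of $\theta$. This partitions $F$ into at most $(k+1)|\Theta|$ cells.

For each cell $G$ and state $i$, report the true coverage of the family equal to $S\setminus\{i\}$ on $G$ and to $S$ elsewhere. Since $B\ge2k$, there are at most $B^{3J+2}$ guarantees. They say that $\sum_{f\in G}x(i,f)\le\sum_{f\in G}x^*(i,f)$. Both sides sum to one over $(i,G)$, so all of these hold with equality on $\mathcal X$.

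The rule that draws $\theta$ from $\gamma(\cdot\mid f)$ and plays $a(\theta)$ is constant on cells. Its expected loss is therefore the same throughout $\mathcal X$, and equals the left side of (5). ■

## 5 What a Short Report Cannot Exclude

### 5.1 A Numerical Example in Which a Guarantee Helps One Reader

Let $F=\{1,2,3,4\}$ with equal probabilities, and let $S=F\cup\{z_+,z_-\}$. At feature $f$, the state is $f$ with probability $1/2$, and is $z_+$ or $z_-$ with probability $1/4$ each.

A decision maker is described by a vector $\lambda\in\{\pm1\}^4$ with zero sum. Action $a\in F$ has loss zero in states $a$ and $z_{-\lambda_a}$, and loss one otherwise. A default action has constant loss $0.45$. The Bayes rule plays $a=f$ and loses $0.25$.

Suppose the analyst reports $K_f=\{f\}$ at level $1/2$. Given the marginals, the only remaining freedom is

$$x(z_\pm,f)=(1\pm y_f)/16,\qquad y\in[-1,1]^4,\qquad\sum_fy_f=0.$$

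At $y=\lambda$, every action except the default loses at least $1/2$ at every feature. All six decision makers therefore take the default.

Now add $K_f=\{z_{-\lambda_f}\}$ at level $1/4$. This says $\lambda\cdot y\le0$, and it restores the Bayes rule for type $\lambda$. Each of the other five types $\lambda'$ has $\lambda\cdot\lambda'\le0$. Her adverse distribution $y=\lambda'$ survives, and she still takes the default.

The example has as many non-default actions as features. A strong lower bound needs far more features than actions or states, and it must handle every possible report. We deal with the second requirement first.

### 5.2 A General Construction

Fix an integer $Q\ge2$, and call the elements of $[Q]$ colors. Let $\Omega$ be a finite set. Let $\mathcal G$ be a linear space of functions $g:\Omega\times[Q]\to\mathbb R$ satisfying $\sum_\lambda g(\omega,\lambda)=0$ for every $\omega$.

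A probability kernel $\kappa(\lambda\mid\omega)$ is *hidden from $\mathcal G$* if

$$\sum_{\omega,\lambda}\kappa(\lambda\mid\omega)\,g(\omega,\lambda)=0\qquad\forall g\in\mathcal G.$$

The uniform kernel is always hidden. For a coloring $\chi:\Omega\to[Q]$, define

$$\operatorname{fit}(\chi)=\max_{\kappa\text{ hidden}}\ \frac1{|\Omega|}\sum_\omega\kappa(\chi(\omega)\mid\omega).$$

**LEMMA 5.1** *There is $c_1=c_1(Q)>0$ with the following property. If each $\chi(\omega)$ is uniform on $[Q]$, then $E\operatorname{fit}(\chi)\ge1-1/Q$ in either of these cases:*

*(a) the colors are independent and $\dim\mathcal G\le c_1|\Omega|$;*

*(b) the colors are pairwise independent and $\dim\mathcal G\le c_1|\Omega|^{1/3}$.*

The proof is in Appendix A. We use part (a) against confidence guarantees and part (b) against conformal guarantees.

Suppose $p$ is uniform and, for some $w\in(0,1]$, each posterior has the form

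$$\mu_f=\mu_f^0+\frac wT\sum_{t\in[T]}\mathbf e_{i_f(t)}, \tag{6}$$

where $\mu^0_f\ge0$ and $\mathbf e_i$ is the point mass at state $i$. Let $\chi:[T]\to[Q]$ have independent uniform colors. Independently of $\chi$, let $(\lambda_f)_{f\in F}$ be pairwise independent uniform colors.

**PROPOSITION 5.1** *Fix an $(m,j)$-report with*

$$Q(j+1)\le c_1T,\qquad m+k\le c_1|F|^{1/3}. \tag{7}$$

*For each realization of the colors, one can choose distributions $\nu_f$ on $[T]$, with $\nu_f(t)\le Q/T$, such that:*

*(i) the distribution $x$ with feature marginal $p$ and posteriors $\mu_f^0+w\sum_t\nu_f(t)\mathbf e_{i_f(t)}$ belongs to $\mathcal X$;*

*(ii) with $\eta_f=\nu_f\{t:\chi(t)\ne\lambda_f\}$ and $\eta=|F|^{-1}\sum_f\eta_f$, we have $E\eta\le2/Q$.*

**Proof.** Fix $f$. Let $U_f\subseteq\mathbb R^T$ be the span of the constant function and the functions $t\mapsto\mathbf 1[i_f(t)\in C_f]$, one for each confidence guarantee. Let $\mathcal G_f$ consist of the functions $g$ that sum to zero over colors and have $g(\cdot,\lambda)\in U_f$ for every $\lambda$. Its dimension is at most $Q(j+1)$. Choose a kernel $\kappa_f$, depending only on $\chi$, that attains the corresponding value $\operatorname{fit}_f(\chi)$.

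For $u\in U_f$, test $\kappa_f$ against the function equal to $u$ at one color, $-u$ at another, and zero elsewhere. This shows that $\sum_t\kappa_f(\lambda\mid t)u(t)$ does not depend on $\lambda$. It therefore equals $Q^{-1}\sum_tu(t)$. Hence each

$$\nu_{f,\lambda}(t)=Q\,\kappa_f(\lambda\mid t)/T$$

is a probability distribution, is bounded by $Q/T$, and agrees with the uniform distribution on the means of all $u\in U_f$. Moreover,

$$\frac1Q\sum_\lambda\nu_{f,\lambda}(t)=\frac1T,\qquad\frac1Q\sum_\lambda\nu_{f,\lambda}\{\chi=\lambda\}=\operatorname{fit}_f(\chi). \tag{8}$$

Next condition on $\chi$. The conformal guarantees and the state marginal concern at most $m+k$ events $Z\subseteq S\times F$. For each, put

$$g_Z(f,\lambda)=\sum_t\big(\nu_{f,\lambda}(t)-1/T\big)\,\mathbf 1[(i_f(t),f)\in Z].$$

By (8), these functions sum to zero over colors. Apply Lemma 5.1(b) to their span, with $\Omega=F$ and coloring $f\mapsto\lambda_f$. Let $\kappa$ attain the fit, and set

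$$\nu_f=\sum_\lambda\kappa(\lambda\mid f)\,\nu_{f,\lambda}.$$

Mixing preserves the bound $Q/T$ and the conditional coverage of every confidence set. Because $\kappa$ is hidden,

$$x(Z)-x^*(Z)=\frac w{|F|}\sum_{f,\lambda}\kappa(\lambda\mid f)\,g_Z(f,\lambda)=0.$$

This proves (i). Finally,

$$\eta_f\le\big(1-\kappa(\lambda_f\mid f)\big)+\nu_{f,\lambda_f}\{\chi\ne\lambda_f\}.$$

Averaged over $f$, the first term has expectation at most $1/Q$ by Lemma 5.1(b). Since $\lambda_f$ is uniform and independent of $\chi$, the second has expectation $1-E\operatorname{fit}_f(\chi)\le1/Q$, by (8) and Lemma 5.1(a). ■

## 6 From Hidden Distributions to Decisions

It remains to build losses with a single good action at each feature, in such a way that the colors of the good actions are pairwise independent. The following standard codes allow this with few actions. Appendix B derives them.

**LEMMA 6.1** *Let $\ell\ge8$ be a power of two and $\mathbb F$ the field with $\ell^2$ elements. Let $s\ge\ell$ be a power of $\ell$, and put $T_0=(\ell-1)s$. There are a linear map $y\mapsto\hat y$ from $\mathbb F^s$ to $\mathbb F^{T_0}$ and a subspace $\mathcal C\subseteq\mathbb F^{T_0}$ of dimension at most $7s$ such that:*

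*(i) $\hat y_t=y_t$ for $t\le s$;*

*(ii) the coordinatewise product of $\hat y$ and $\hat y'$ lies in $\mathcal C$ for all $y,y'$;*

*(iii) distinct members of $\mathcal C$ agree in at most $6s$ coordinates.*

**THEOREM 6.1** *Fix $\delta\in(0,1/4)$. There are $c>0$ and $n_0$ such that the following holds for all $k,n\ge n_0$ and each $w\in\{1/2,1\}$. There exist a distribution $x^*$ with $k$ states and a random loss with at most $n$ actions such that, for every fixed $(m,j)$-report with*

$$m\le B^c,\qquad j\le\begin{cases}\sqrt k&\text{if }w=1,\\ ck&\text{if }w=1/2,\end{cases}$$

*with probability at least $1-\delta$ over the loss,*

$$\psi(x^*)\le\delta\qquad\text{and}\qquad\phi(x^*,\hat q)\ge w-\delta\ \text{ for every minimax rule }\hat q.$$

Note: Choosing $\delta$ with $w-2\delta>\epsilon$ gives the lower bounds in Theorem 3.1.

**Proof.** *Step 1: parameters.* Let $Q\ge16/\delta^3$ be a power of two, and let $\ell=8Q^2$. Then distinct codewords agree in a fraction at most $6/(\ell-1)\le1/Q^2$ of their coordinates.

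Let $s$ be the largest power of $\ell$ not exceeding $r/\ell^6$. For large $n_0$ we have $s\ge\ell$ and $s>r/\ell^7$. Let $b$ be the least positive integer with $\ell^{2b}\ge\sqrt{2k/r}$, so that $\ell^{2b}\le\ell^2\sqrt{2k/r}$. These choices give

$$|\mathcal C|+1\le\ell^{15s}\le2^{r-1}\le n,\qquad T_0\ell^{2b}\le\frac{\sqrt{2kr}}{\ell^3}\le\frac k2,\qquad\ell^{2bs}\ge B^{1/(2\ell^7)}. \tag{9}$$

*Step 2: features and good actions.* Let $F=\mathbb F^{b\times s}$ with the uniform distribution, so $|F|=\ell^{2bs}$. Encode each row of $f\in F$ by Lemma 6.1, and write $\hat f(t)\in\mathbb F^b$ for column $t$ of the result.

Draw $H\in\mathbb F^{b\times s}$ and $h\in\mathbb F$ independently and uniformly. Define $a_f\in\mathbb F^{T_0}$ by

$$a_f(t)=\hat f(t)\cdot\hat H(t).$$

By Lemma 6.1(ii), $a_f\in\mathcal C$. Fix a map $\operatorname{col}:\mathbb F\to[Q]$ with fibers of equal size. Give each $a\in\mathcal C$ the color

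$$\Lambda(a)=\operatorname{col}\Big(h+\sum_{t\le s}a(t)\Big).$$

By Lemma 6.1(i),

$$\lambda_f:=\Lambda(a_f)=\operatorname{col}(h+\langle f,H\rangle),$$

where $\langle f,H\rangle$ is the sum of the entrywise products. The values of a uniformly random affine function at distinct points are pairwise independent and uniform. Hence so are the $\lambda_f$.

*Step 3: states and losses.* The actions are the members of $\mathcal C$ and a default with constant loss $w-\delta/2$. In both cases below, $\chi:[T]\to[Q]$ has independent uniform colors, drawn independently of $(H,h)$. The triple $(H,h,\chi)$ determines the loss, and $x^*$ does not depend on it.

*Case $w=1$.* Let $T$ be the largest multiple of $T_0$ with $T\ell^{2b}\le k$. Extend all codewords and encodings periodically to length $T$. The states are the pairs $(t,v)\in[T]\times\mathbb F^b$. The posterior $\mu_f$ is uniform on the states $i_f(t)=(t,\hat f(t))$. For $a\in\mathcal C$, set

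$$L((t,v),a)=1-\mathbf 1[v\cdot\hat H(t)=a(t)]\;\mathbf 1[\chi(t)\ne\Lambda(a)].$$

*Case $w=1/2$.* Let $T=\lfloor k/2\rfloor$. The states are the pairs in $[T_0]\times\mathbb F^b$, together with $z_1,\dots,z_T$. The posterior $\mu_f$ spreads half its mass uniformly over the pairs $(t,\hat f(t))$, and half uniformly over the states $i_f(t)=z_t$. For $a\in\mathcal C$, set

$$L((t,v),a)=\mathbf 1[v\cdot\hat H(t)\ne a(t)],\qquad L(z_t,a)=\mathbf 1[\chi(t)=\Lambda(a)].$$

By (9) there are at most $n$ actions and at most $k$ states. Add states of probability zero if necessary. Both constructions have the form (6).

*Step 4: checking (7).* Take $c=\min\{1/(18\ell^7),\,c_1/(4Q)\}$. Note that $r\ge\log_2n_0$.

When $w=1$, we have $T\ge k/(2\ell^{2b})\ge\sqrt{kr}/(3\ell^2)$. When $w=1/2$, we have $T=\lfloor k/2\rfloor$. In either case $Q(j+1)\le c_1T$ for large $n_0$.

If $r\le\sqrt k$ then $B\ge k^{r/2}$, and otherwise $B\ge2^{\sqrt k}$. So $k\le B^c$ for large $n_0$, and (9) yields

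$$m+k\le2B^c\le c_1B^{3c}\le c_1|F|^{1/3}.$$

*Step 5: the decision.* Let $\rho$ be the expected loss under $x^*$ of the rule $f\mapsto a_f$. At $f$ this rule loses $w|\chi^{-1}(\lambda_f)|/T$. Hence $E\rho\le1/Q$.

Let $x\in\mathcal X$ be given by Proposition 5.1. Under $x$, the action $a_f$ has conditional loss $w(1-\eta_f)$ at $f$. Any other codeword agrees with $a_f$ in at most a fraction $1/Q^2$ of the coordinates. When $w=1$, the bound $\nu_f\le Q/T$ shows that its conditional loss is at least $1-1/Q$. When $w=1/2$, the mass on the pairs is unchanged, so its conditional loss is at least $(1-1/Q^2)/2$. Thus under $x$, every non-default action loses at least $w-\eta_f-1/Q$ at $f$.

Let $\hat q$ be a minimax rule, and let $R$ be the probability that it takes a non-default action. This probability is the same under $x$ and $x^*$, since they have the same feature marginal. The default is always available, so

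$$w-\frac\delta2\ \ge\ V\ \ge\ \phi(x,\hat q)\ \ge\ (1-R)\Big(w-\frac\delta2\Big)+Rw-\eta-\frac1Q.$$

It follows that $R\le2(\eta+1/Q)/\delta$.

Now $E(\rho+\eta+1/Q)\le4/Q\le\delta^3/4$. By Markov's inequality, with probability at least $1-\delta$ we have $\rho+\eta+1/Q\le\delta^2/4$. On that event $\psi(x^*)\le\rho\le\delta$ and $R\le\delta/2$. Therefore

$$\phi(x^*,\hat q)\ge(1-R)(w-\delta/2)\ge w-\delta.\qquad■$$

**COROLLARY 6.1 (ARBITRARY STATISTICS)** *Theorem 6.1 remains true if the report gives the exact expectations of any $m$ real functions on $S\times F$ and, at every feature, the exact conditional expectations of any $j$ real functions on $S$.*

**Proof.** In the proof of Proposition 5.1, replace the indicators defining $U_f$ and $g_Z$ by these functions. The resulting $x$ matches all of their expectations exactly. The rest of the argument is unchanged. ■

**REMARK 2 (CALIBRATION)** In both constructions $f\mapsto\mu_f$ is injective, so observing the perfect forecast $\mu_f$ is the same as observing $f$. Calibration against a $D$-dimensional class of tests imposes at most $kD$ expectations. In the framework of Kiyani et al. [2025b], a class that makes all $n$-action minimax decision makers nearly Bayesian must therefore have dimension at least $B^c/k$, even when the forecast is perfect.

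**REMARK 3 (THE VALUE OF TAILORING)** On the event in Step 5, the single guarantee $K_f=\{i:L(i,a_f)=0\}$, at its true level, would give $V\le\rho\le\delta$. The gap between one guarantee and $B^c$ guarantees is due entirely to not knowing who the reader is.

## 7 Audits

A guarantee need not be a finite list of expectations. The analyst might instead supply a test to be run on fresh data, and readers might entertain every distribution that the test does not reliably reject. If such a distribution $x$ has $\psi(x)>\psi(x^*)+\epsilon$, no rule can guarantee a loss within $\epsilon$ of the Bayes loss.

An *audit* is a Boolean circuit, possibly randomized, that receives independent draws of $(i,f)$ and accepts or rejects. It may depend on $x^*$ in any way. Call it *$(n,\epsilon)$-protective* if:

1. it accepts data from $x^*$ with probability at least $2/3$;
2. it rejects data from $x$ with probability at least $2/3$ whenever $x$ has marginals $\pi,p$ and $\psi(x)>\psi(x^*)+\epsilon$ for some loss with at most $n$ actions.

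Sample size is no obstacle. For every loss with entries on a grid of mesh $\epsilon/4$, check that the empirical loss of its Bayes rule is at most $\psi(x^*)+\epsilon/4$. By Hoeffding's inequality and a union bound, this is protective with $O(nk\epsilon^{-2}\log(2/\epsilon))$ draws. The obstacle is computation.

**ASSUMPTION (PARITY WITH NOISE)** *Let $\xi$ be a uniformly random linear functional on $\mathbb F_2^N$. Consider independent pairs $(y,\beta)$, where $y$ is uniform and $\beta$ is $\xi(y)$ flipped with probability $1/10$. For every constant $C$ and all large $N$, no circuit of size $2^{C\sqrt N}$ distinguishes such pairs from uniform pairs with advantage $1/4$.*

Hardness at this level is assumed by Yu and Zhang [2016]. For comparison, the algorithm of Blum et al. [2003] takes time $2^{O(N/\log N)}$.

**THEOREM 7.1** *Under this assumption, there are distributions $x^*$ with $k$ states and features of $O(\log^2k)$ bits that have no $(k,1/6)$-protective audits of size polynomial in $k$.*

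**Proof.** Take $\ell=64$ and $n=k$, and choose $s$ and $b$ as in Step 1 of Theorem 6.1. The bounds (9) still hold. Both $s$ and $b$ are $\Theta(\log k)$, so $F$ is a vector space over $\mathbb F_2$ of dimension $N=\Theta(\log^2k)$. Distinct codewords agree in less than a tenth of their coordinates.

Use the construction for $w=1/2$, with only two extra states $z_0,z_1$ and no default action. Set

$$\Lambda(a)=\operatorname{Tr}\Big(\sum_{t\le s}a(t)\Big),\qquad L(z_\beta,a)=\mathbf 1[\beta=\Lambda(a)],$$

where $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ is the trace. Because the trace form is nondegenerate, $\lambda_f=\operatorname{Tr}\langle f,H\rangle$ is a uniformly random linear functional of $f$. The rule $a_f$ shows that $\psi(x^*)\le1/4$.

Convert each pair $(f,\beta)$ into an observation as follows. With probability $1/2$, output $((t,\hat f(t)),f)$ for a uniform $t\in[T_0]$. Otherwise output $(z_\beta,f)$. Uniform pairs produce $x^*$. Noisy parities produce a distribution $x^H$, which has the same marginals as $x^*$ when $H\ne0$.

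Under $x^H$, the action $a_f$ loses $0.45$ at $f$, and every other action loses at least $0.45$. Thus $\psi(x^H)\ge\psi(x^*)+0.2$. A protective audit would distinguish the two kinds of pairs with advantage at least $1/3-2^{-N}$. By averaging, all internal random choices can be fixed without reducing this advantage. The conversion then consists of fixed linear maps. An audit of polynomial size would give a distinguisher of size $k^{O(1)}=2^{O(\sqrt N)}$, contrary to the assumption. ■

## 8 Conclusion

A single report can make all minimax decision makers nearly Bayesian, and its length need not grow with the feature space. In the worst case that length is $(2k/r)^{\Theta(r)}$, which is superpolynomial once the number of actions is comparable to the number of states. The convergence theorem of Erol and Vohra therefore has an efficient loss-independent version when readers have a bounded number of actions. When they have many, a short report that works for every distribution must use some knowledge of their losses.

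**REMARK 4 (LIMITS OF THE RESULT)** Theorem 3.1 determines the exponent up to a factor depending on $\epsilon$. We do not determine that dependence, and our constants are large. The hard distributions are algebraic, and particular distributions may admit much shorter reports. Theorem 7.1 is the only result that rests on an unproved assumption.

## A Proof of Lemma 5.1

Write $T=|\Omega|$ and $D=\dim\mathcal G$. The case $D=0$ is trivial. The program defining the fit is feasible and bounded, so linear programming duality gives

$$\operatorname{fit}(\chi)=\min_{g\in\mathcal G}\Phi_\chi(g),\qquad\Phi_\chi(g)=\frac1T\sum_\omega\max_\lambda\big\{\mathbf 1[\chi(\omega)=\lambda]+g(\omega,\lambda)\big\}. \tag{10}$$

Each summand is nonnegative, because $g(\omega,\cdot)$ sums to zero.

**Part (a).** Consider the hyperplanes in $\mathcal G$ given by

$$g(\omega,\lambda)-g(\omega,\lambda')=u,\qquad u\in\{0,1\},$$

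for all $\omega$ and all ordered pairs $\lambda\ne\lambda'$, omitting functionals that vanish identically. There are at most $2Q^2T$ of them, and they do not depend on $\chi$.

Every $\Phi_\chi$ is affine on each closed cell of this arrangement. No cell contains a line, since $g=0$ whenever all the differences vanish. Hence the minimum in (10) is attained at a vertex of the arrangement. The number $\mathcal N$ of vertices satisfies

$$\mathcal N\le\binom{2Q^2T}{D}\le(2eQ^2T/D)^D.$$

Fix a vertex $g$, and let $Y_\omega$ be the smaller of $2$ and the summand in (10). These variables are independent and lie in $[0,2]$. If $\max_\lambda g(\omega,\lambda)\ge1$, then $Y_\omega\ge1$. Otherwise $Y_\omega\ge1+g(\omega,\chi(\omega))$, which has mean one. Thus $EY_\omega\ge1$ in both cases. Hoeffding's maximal inequality over the vertices gives

$$E\operatorname{fit}(\chi)\ge1-\sqrt{\frac{2\ln\mathcal N}T}\ge1-\sqrt{\frac{2D}T\ln\frac{2eQ^2T}D}.$$

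The last term tends to zero with $D/T$, which proves (a).

**Part (b).** Give $\mathcal G$ the norm $\|g\|=T^{-1}\sum_\omega\max_\lambda|g(\omega,\lambda)|$. By Auerbach's lemma, there is a basis $g_1,\dots,g_D$ of unit vectors in which every $g$ has coefficients of absolute value at most $\|g\|$. Fix this basis independently of $\chi$.

Let $g$ minimize (10). Then $T^{-1}\sum_\omega\max_\lambda g(\omega,\lambda)\le\Phi_\chi(g)\le1$. Since $g(\omega,\cdot)$ sums to zero, $\max_\lambda|g(\omega,\lambda)|\le Q\max_\lambda g(\omega,\lambda)$. Hence $\|g\|\le Q$.

For $\tau>0$, let

$$\Omega_0=\Big\{\omega:\sum_l\max_\lambda|g_l(\omega,\lambda)|\le\tau\Big\}.$$

By Markov's inequality, $\Omega_0$ omits at most a fraction $D/\tau$ of $\Omega$. In (10), bound the summands below by $1+g(\omega,\chi(\omega))$ on $\Omega_0$ and by zero elsewhere. This gives

$$\operatorname{fit}(\chi)\ge1-\frac D\tau-Q\sum_{l=1}^D|W_l|,\qquad W_l=\frac1T\sum_{\omega\in\Omega_0}g_l(\omega,\chi(\omega)).$$

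The terms of $W_l$ have mean zero and are pairwise independent. Therefore

$$EW_l^2\le\frac1{T^2}\sum_{\omega\in\Omega_0}\max_\lambda g_l(\omega,\lambda)^2\le\frac{\tau\|g_l\|}T=\frac\tau T.$$

Taking $\tau=(T/Q^2)^{1/3}$ yields

$$E\operatorname{fit}(\chi)\ge1-\frac D\tau-QD\sqrt{\frac\tau T}=1-2D\,(Q^2/T)^{1/3}.$$

This proves (b) for any $c_1\le\frac12Q^{-5/3}$. ■

## B Proof of Lemma 6.1

We use the following result of Garcia and Stichtenoth [1996]. For every prime power $\ell$ and integer $u\ge1$, there is a function field with constant field $\mathbb F_{\ell^2}$, genus at most $\ell^u$, and at least $(\ell-1)\ell^u+1$ rational places.

Take $\ell^u=s$, and choose distinct rational places $P_\infty,P_1,\dots,P_{T_0}$. Write $\mathcal L(\cdot)$ for the Riemann–Roch space of a divisor. The divisors $3sP_\infty$ and $3sP_\infty-P_1-\dots-P_s$ have degrees $3s$ and $2s$, both at least twice the genus. By the Riemann–Roch theorem, the dimensions of their spaces differ by exactly $s$. Hence evaluation at $P_1,\dots,P_s$ maps $\mathcal L(3sP_\infty)$ onto $\mathbb F^s$.

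Choose a linear right inverse of this map. Let $\hat y$ list the values at $P_1,\dots,P_{T_0}$ of the function assigned to $y$. This gives (i).

Let $\mathcal C$ consist of the evaluations of $\mathcal L(6sP_\infty)$ at the same places. Its dimension is at most $6s+1\le7s$. A product of two functions in $\mathcal L(3sP_\infty)$ lies in $\mathcal L(6sP_\infty)$, which gives (ii). A nonzero function in $\mathcal L(6sP_\infty)$ has at most $6s$ zeros, which gives (iii). ■
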